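\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{{\rm d}}
\newcommand{\tv}[1]{\left\Vert #1\right\Vert_{\rm tv}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{alg}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{Polylogarithmic posterior sampling for Gibbs random fields\\ via noise cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
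The posterior distribution of a Gibbs random field contains an intractable
partition function, and Markov chain Monte Carlo methods access it through
simulations of the field. Known bounds on the number of simulations grow
polynomially with the dimension $d$. We prove that $O(\kappa\log^8(\kappa d/\eps))$
simulations suffice for a posterior sample with total variation error $\eps$,
where $\kappa$ is a condition number. The prior is Gaussian, the Fisher
information is bounded, and no warm start is needed. The method is a noisy
Langevin algorithm whose Gaussian noise also drives the simulations. The Monte
Carlo error and the discretization error then cancel to all orders, so that $L$
simulations per step leave a bias of order $d\exp(-c\sqrt L)$ at a step size
independent of $d$. A local version of the result gives a nearly linear time
posterior sampler for high-temperature Ising models with unknown couplings.
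\end{abstract}

\section{Introduction}

Bayesian inference for a Gibbs random field leads to a posterior density which
cannot be evaluated even up to a constant, because the likelihood
\[
 \ell(y\,|\,\theta)= q(y)\exp\bigl(\theta\cdot s(y)-A(\theta)\bigr)
\]
contains an unknown log-partition function $A$. Such posteriors are called
\emph{doubly intractable}. It is often possible to simulate the field at a given
parameter, and most Markov chain Monte Carlo (MCMC) methods for the problem are
built from such simulations. Their number is the natural measure of cost.

A simple method of this type is the noisy Langevin algorithm of \cite{AFEB16},
which replaces $\nabla A(\theta)$ by the average of $N$ simulated statistics.
Rudolf and Schweizer \cite[Section~4.3]{RS18} showed with their perturbation
theory that, for a scalar parameter, this changes the stationary distribution by
$O(\log(N)^2/N)$. The discretization error of the Langevin algorithm comes on top
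of this. Both errors accumulate over the coordinates of $\theta$, and the cost of
making them small is polynomial in the dimension and in the inverse accuracy. This
raises the question of how many simulations a posterior sample really requires.

We show that a polylogarithmic number is enough. Our main result,
Theorem~\ref{thm:main}, gives total variation error $\eps$ with
\[
 O\bigl(\kappa\,\log^8(\kappa d/\eps)\bigr)
\]
simulations, where $\kappa$ is a bound on the Fisher information times the
log-Sobolev constant of the posterior. The statistic $s$ must have constant
Euclidean norm. This holds for spin variables and their products, and for every
finite Markov random field written in terms of clique indicators.

The two errors are not made small separately. They are made to cancel. To see how,
take a flat prior, so that the posterior is $\pi\propto\exp(b\cdot\theta-A(\theta))$.
Suppose that the increment of a Markov chain at $\theta$ had the moment generating
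function
\begin{equation}\label{eq:ideal}
 u\mapsto \exp\bigl(h|u|^2+h\,u\cdot b+A(\theta)-A(\theta+hu)\bigr).
\end{equation}
The substitution $\theta\mapsto\theta-hu$ shows that $\pi$ would be exactly
stationary. The noisy Langevin algorithm with $N=1$ has $A(\theta-hu)-A(\theta)$
in place of the last two terms. This is correct in all odd orders of $u$ and has
the wrong sign in all even orders. We reverse these signs by producing the
simulation with a short auxiliary chain that is driven by the Langevin noise
itself. The result agrees with \eqref{eq:ideal} near $u=0$ up to an exponentially
small error.

Agreement near $u=0$ only controls moments of low order. In
Section~\ref{sec:moments} we prove that, for suitable log-concave distributions,
logarithmically many moments control the total variation distance.
Section~\ref{sec:bounds} contains the bias bound, the Wasserstein ergodicity of
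the algorithm and the complexity bounds. The last of these, Theorem~\ref{thm:local},
only needs a bound on the Fisher information near the bulk of the posterior.
Section~\ref{sec:appl} treats Ising models and random forests.

\subsection{Related literature}

Exact MCMC methods for doubly intractable posteriors go back to
\cite{MPRB06,MGM06}. The exchange algorithm of \cite{MGM06} accepts less often
than the Metropolis--Hastings algorithm with the same proposal, see \cite{Wa22},
and random walk proposals need of order $d$ steps already for product targets, see
\cite{RGG97}. Langevin and Hamiltonian methods with simulated gradients appear in
\cite{MG04,AFEB16,SBF19}.

One can also regard a simulation as a generic stochastic gradient. The correction
of \cite{MW18}, which uses the covariance of the gradient noise, reduces the bias
to second order in the step size; see also \cite{AKW12}. Polylogarithmic dependence
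on $1/\eps$ was obtained by Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR26}. For
$m$-strongly log-concave targets they use
$\widetilde O(\kappa\sqrt d+\sigma^2/m)$ queries, where $\sigma$ is the Euclidean
size of the gradient noise. In our setting $\sigma^2$ is typically of order $d$.
With \emph{exact} gradients, $d^{o(1)}$ queries suffice at constant condition
number and accuracy \cite{OAI26}. That result covers a larger class of targets
than ours, but exact gradients are what is missing here. We are not aware of an
earlier bound for doubly intractable posteriors that is subpolynomial in $d$.

Several of our tools are known. The auxiliary chain is a Gibbs sampler for the
Hubbard--Stratonovich transform, as in \cite{MS10}, and the log-concavity of that
transform is the basis of \cite{BB19}. The linear dependence on $\kappa$ comes
from the proximal sampler \cite{LST21,CCSW22}. Comparing Gaussian mixtures through
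moments is classical, see \cite{WY20}, but the usual Hermite expansion needs the
number of moments to grow with the radius of the mixing distribution, which here
is polynomial in $d$. We use instead the observation process of stochastic
localization \cite{El13} and polynomial estimators in the spirit of \cite{SW22}.
Passing from a one-step error to a long-run error by Wasserstein contraction
follows \cite{RS18}.

\section{Log-concavity and moments}\label{sec:moments}

The letters $C$ and $c$ denote positive universal constants which may change from
line to line. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $W$
for the quadratic Wasserstein distance and
$\tv{\nu-\nu'}=2\sup_E|\nu(E)-\nu'(E)|$. A distribution is called
\emph{$t$-log-concave} if it has a density $e^{-\Phi}$ such that
$\Phi(x)-|x|^2/(2t)$ is convex, with the value $+\infty$ allowed. The following
facts are standard, see \cite{BL76,BGL14}. The last one combines the log-Sobolev,
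Talagrand and Pinsker inequalities.

\begin{lem}\label{lem:std}
\begin{enumerate}
\item[(a)] A $t$-log-concave vector $X$ satisfies the Poincar\'e and log-Sobolev
inequalities with constant $t$, and $\E e^{u\cdot(X-\E X)}\le e^{t|u|^2/2}$.
\item[(b)] Let $X$ have density $e^{-\Phi}$, where $\Phi(x)-x\cdot\Sigma^{-1}x/2$
is convex and $\Sigma$ is positive definite. If $T$ is linear and surjective, then
$TX$ is $\Vert T\Sigma T^\top\Vert$-log-concave.
\item[(c)] Let $\nu,\nu'$ have densities $e^{-\Phi},e^{-\Phi'}$ on the same convex
set. If $\nu$ is $t$-log-concave and $|\nabla(\Phi-\Phi')|\le a$, then
$W(\nu,\nu')\le ta$ and $\tv{\nu-\nu'}\le\sqrt t\,a$.
\end{enumerate}
\end{lem}

In the next estimate the power of the dimension does not grow with the order.

\begin{lem}\label{lem:cum}
The cumulant tensors of a $\rho^2$-log-concave vector $X$ in $\R^n$ satisfy
$|\kappa_{k+1}|\le\sqrt n\,k!\,\rho^{k+1}$ for $k\ge1$.
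\end{lem}
\begin{proof}
Define the Appell polynomials by
$e^{u\cdot x}/\E e^{u\cdot X}=\sum_k\langle H_k(x),u^{\otimes k}\rangle/k!$. Let
$T$ be a symmetric tensor of order $k\ge1$ with slices $T_i$. The generating
function gives $\E H_k(X)=0$ and
\[
 \partial_i\langle H_k,T\rangle=k\langle H_{k-1},T_i\rangle,\qquad
 \E\bigl[X_i\langle H_k(X),T\rangle\bigr]=\langle(\kappa_{k+1})_i,T\rangle .
\]
By the Poincar\'e inequality and induction,
$\E\langle H_k(X),T\rangle^2\le(k!\rho^k)^2|T|^2$. Since $\Var X_i\le\rho^2$, the
Cauchy--Schwarz inequality yields $|(\kappa_{k+1})_i|\le k!\rho^{k+1}$ for each $i$.
\end{proof}

\begin{prop}[Moment comparison]\label{prop:comp}
Let $K\in\N$, $D\ge2$ and $\gamma>0$. Let $X,X'$ be $(4K)^{-2}$-log-concave vectors
in a space of dimension at most $D$, with $|\E X|,|\E X'|\le1$ and
\[
 \bigl|\E e^{u\cdot X}-\E e^{u\cdot X'}\bigr|\le\gamma\qquad\text{for }|u|\le1/D.
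\]
Then, with an independent standard Gaussian vector $Z$,
\[
 \tv{\Law(X+Z)-\Law(X'+Z)}\le4\sqrt D\,e^{-K}+(KD)^{CK}\gamma^{1/4}.
\]
\end{prop}
\begin{proof}
We may assume $\gamma\le1$.

\emph{Step 1: moments.} For a unit vector $u$ write
$\E e^{ru\cdot X}-\E e^{ru\cdot X'}=\sum_nf_nr^n$. Lemma~\ref{lem:std}(a) gives
$|f_n|\le C$. Hence $|\sum_{n\le4K}f_nr^n|\le C\gamma$ for
$|r|\le r_0:=\gamma^{1/(4K)}/D$. By Bernstein's inequality, a polynomial of degree
$N$ which is bounded by one on $[-1,1]$ has coefficients of size at most $3^N$.
Thus $|f_n|\le C3^{4K}\gamma r_0^{-n}\le C3^{4K}D^{2K}\sqrt\gamma$ for $n\le2K$,
and polarization gives
\begin{equation}\label{eq:mom}
 \bigl|\E X^{\otimes n}-\E X'^{\otimes n}\bigr|\le(KD)^{CK}\sqrt\gamma,\qquad n\le2K.
\end{equation}

\emph{Step 2: a polynomial estimator.} Let $(B_t)$ be an independent Brownian
motion. For $t\in(0,1]$ put $Y_t=tX+B_t$ and $g_t(y)=\E[X\,|\,Y_t=y]$, and define
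$Y_t',g_t'$ likewise. The law of $X$ given $Y_t=y$ is its original law reweighted
by $e^{y\cdot x-t|x|^2/2}$. It is $(4K)^{-2}$-log-concave, and $\nabla^kg_t(y)$ is
its cumulant of order $k+1$. By Lemma~\ref{lem:cum},
$|\nabla^kg_t|\le\sqrt D\,4^{-k}$ for $1\le k\le K$.

Let $p_t$ be the polynomial map of degree less than $K$ with
$\E\nabla^j(g_t-p_t)(Y_t)=0$ for $0\le j<K$. The tensors $T_j=\nabla^jp_t(0)$ are
determined by the triangular system
\[
 \sum_{n\ge0}T_{j+n}\bigl[\E Y_t^{\otimes n}\bigr]/n!=\E\nabla^jg_t(Y_t).
\]
As $\E|Y_t|^n\le n!(CD)^n$, downward induction gives $|T_j|\le(CD)^K$. The law of
$Y_t$ has Poincar\'e constant at most $2$. Applying the Poincar\'e inequality $K$
times, we obtain
\begin{equation}\label{eq:approx}
 \E|(g_t-p_t)(Y_t)|^2\le2^K\,\E|\nabla^Kg_t(Y_t)|^2\le D\,8^{-K}.
\end{equation}

\emph{Step 3: the same estimator works for $X'$.} The function
$F(x)=\E|x-p_t(tx+B_t)|^2$ is a polynomial of degree at most $2K$ whose derivatives
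at zero have norm at most $(KD)^{CK}$. Put $e_t=\E|X-g_t(Y_t)|^2$ and
$e_t'=\E|X'-g_t'(Y_t')|^2$. Orthogonality, \eqref{eq:mom} and \eqref{eq:approx} give
\[
 e_t'+\E|(g_t'-p_t)(Y_t')|^2=\E F(X')\le e_t+\delta,\qquad
 \delta:=D\,8^{-K}+(KD)^{CK}\sqrt\gamma .
\]
Exchanging $X$ and $X'$ shows $e_t\le e_t'+\delta$. Therefore
\begin{equation}\label{eq:approx2}
 \E|(g_t'-p_t)(Y_t')|^2\le2\delta .
\end{equation}

\emph{Step 4: path measures.} On Wiener space let
$\mathcal E(g)=\exp(\int_0^1g_t(y_t)\cdot\dint y_t-\frac12\int_0^1|g_t(y_t)|^2\dint t)$.
By It\^o's formula the law $\mathbb P$ of $(Y_t)_{t\le1}$ has density $\mathcal E(g)$,
and that of $(Y_t')_{t\le 1}$ has density $\mathcal E(g')$. The integral of
$\mathcal E(p)$ is at most one, since it is the terminal value of a positive local
martingale. With $\Vert\cdot\Vert_2$ taken under Wiener measure, Jensen's
inequality and Girsanov's theorem give
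\[
 \bigl\Vert\mathcal E(g)^{1/2}-\mathcal E(p)^{1/2}\bigr\Vert_2^2
 \le2-2\,\E_{\mathbb P}\Bigl(\frac{\mathcal E(p)}{\mathcal E(g)}\Bigr)^{1/2}
 \le\E_{\mathbb P}\log\frac{\mathcal E(g)}{\mathcal E(p)}
 =\frac12\int_0^1\E|(g_t-p_t)(Y_t)|^2\,\dint t\le\delta .
\]
By \eqref{eq:approx2} the same bound holds for $g'$. The total variation distance
between the two path measures is therefore at most
$2\Vert\mathcal E(g)^{1/2}-\mathcal E(g')^{1/2}\Vert_2\le4\sqrt\delta$. The claim
follows by evaluating the paths at $t=1$.
\end{proof}

\section{Bias and complexity bounds}\label{sec:bounds}

Let $\mathcal Y$ be a finite set, $q\colon\mathcal Y\to(0,\infty)$, and let
$s\colon\mathcal Y\to\R^d$ satisfy
\begin{equation}\label{eq:sphere}
 |s(y)|=R\qquad\text{for all }y\in\mathcal Y.
\end{equation}
For $\theta\in\R^d$ put $A(\theta)=\log\sum_yq(y)e^{\theta\cdot s(y)}$, and let
$\mu_\theta$ be the law of $s(Y)$ for $Y\sim\ell(\cdot\,|\,\theta)$. Its mean is
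$\nabla A(\theta)$ and its covariance is the Fisher information $\nabla^2A(\theta)$.
A \emph{simulation} is a draw from $\mu_\theta$ at a point $\theta\in\R^d$ of our
choice. Our algorithms have no other access to the model.

The parameter ranges over a linear subspace $G\subseteq\R^d$ with orthogonal
projection $\Pi$. Proper subspaces describe parameters that are shared between
cliques or between repeated observations. Given data $y$ and the prior
$\mathcal N(0,\alpha^{-1}\Pi)$, the posterior $\pi$ has a density on $G$
proportional to $e^{-V}$, where
\begin{equation}\label{eq:V}
 V(\theta)=\tfrac\alpha2|\theta|^2-b\cdot\theta+A(\theta),\qquad b=\Pi s(y).
\end{equation}
Derivatives of $V$ are taken within $G$.

\begin{ass}[Bounded Fisher information]\label{ass}
There is a number $\beta\ge\alpha$ with $\nabla^2A(\theta)\preceq\beta I$ for all
$\theta\in\R^d$.
\end{ass}

Put $D=2+d+R^2/\beta$. If $|s|_\infty\le1\le\beta$, then $D\le 4d$. Replacing $s$
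by $s/\sqrt\beta$ and $\theta$ by $\sqrt\beta\,\theta$ reduces to $\beta=1$. In
Sections~\ref{sec:alg}--\ref{sec:erg} we assume $\beta=1$, and we allow any
$\alpha\in(0,2]$ and any $b\in G$ in \eqref{eq:V}. Integration by parts gives
\begin{equation}\label{eq:ibp}
 \E_\pi\nabla V=0,\qquad \E_\pi|\nabla V|^2=\E_\pi\Delta V\le2d+R^2 .
\end{equation}

\subsection{A noisy Langevin algorithm with shared noise}\label{sec:alg}

\begin{alg}\label{alg}
Fix $L\in\N$ and $0<h\le1/(400L^2)$. From the state $\theta\in G$ proceed as follows.
\begin{enumerate}
\item Draw independent $Z_0,\dots,Z_L\sim\mathcal N(0,I_d)$ and $S_0\sim\mu_\theta$.
\item For $j=1,\dots,L$ put $\xi_j=S_{j-1}/16+Z_j/4$ and draw $S_j\sim\mu_{\theta+\xi_j}$.
\item Put $U=\Pi\bigl(4\sum_{j=1}^LZ_j-S_L\bigr)$ and move to
\[
 \theta+h(b-\alpha\theta+U)+\sqrt{2h-(\alpha+16L)h^2}\;\Pi Z_0 .
\]
\end{enumerate}
\end{alg}

We denote the transition kernel by $P_h$. The step consists of the drift
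$h(b-\alpha\theta-\Pi S_L)$ and a Gaussian term with covariance
$(2h-\alpha h^2)\Pi$. What matters is that the two are dependent.

\begin{lem}\label{lem:cancel}
For $\theta,u\in G$ we have $\E[U\,|\,\theta]=-\Pi\nabla A(\theta)$ and
\begin{equation}\label{eq:cancel}
 \Bigl|e^{-8L|u|^2}\,\E[e^{u\cdot U}\,|\,\theta]-e^{A(\theta)-A(\theta+u)}\Bigr|
 \le2Re^{-L}\,e^{R|u|}.
\end{equation}
\end{lem}
\begin{proof}
Let $\Gamma_\theta$ be the transition kernel of $(S_j)$. By \eqref{eq:sphere},
\begin{equation}\label{eq:HS}
 \exp\bigl(-8|\xi-s/16|^2\bigr)=e^{-R^2/32}\exp\bigl(-8|\xi|^2+\xi\cdot s\bigr).
\end{equation}
Hence, if $S_0\sim\mu_\theta$, the law of $S_0$ given $\xi_1$ is
$\mu_{\theta+\xi_1}$. This shows $\mu_\theta\Gamma_\theta=\mu_\theta$ and proves
the first claim.

By \eqref{eq:HS}, the transition density of the chain $(\xi_j)$ from $\xi$ to
$\xi'$ is proportional to $\exp(-8|\xi'|^2+A(\theta+\xi+\xi'))$. It is
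$\frac1{15}$-log-concave, and Lemma~\ref{lem:std}(c) shows that each step contracts
$W$ by the factor $\frac1{15}$. For any two laws of $S_0$, the resulting laws of
$\xi_1$ are at distance at most $R/8$. Moreover $\KL(\mu_x|\mu_{x'})\le|x-x'|^2/2$,
so that $\tv{\mu_x-\mu_{x'}}\le|x-x'|$. Consequently, for every initial law $\nu$,
\begin{equation}\label{eq:mix}
 \tv{\nu\Gamma_\theta^L-\mu_\theta}\le\tfrac R8\,15^{1-L}\le2Re^{-L}.
\end{equation}
The weight $\exp(4u\cdot\sum_{j=1}^LZ_j-8L|u|^2)$ shifts each of $Z_1,\dots,Z_L$ by
$4u$, which turns $\Gamma_\theta$ into $\Gamma_{\theta+u}$. Therefore
\[
 e^{-8L|u|^2}\,\E[e^{u\cdot U}\,|\,\theta]=\int e^{-u\cdot s}\,(\mu_\theta\Gamma_{\theta+u}^L)(\dint s).
\]
Since $\int e^{-u\cdot s}\mu_{\theta+u}(\dint s)=e^{A(\theta)-A(\theta+u)}$, the
bound \eqref{eq:mix} at $\theta+u$ finishes the proof.
\end{proof}

We next rewrite the step in terms of log-concave variables. Take further
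independent standard Gaussian vectors $Z_0',\dots,Z_L'$, and put
$\zeta_j=S_j/16+Z_j'/4$, $w=(\xi_1,\dots,\xi_L,\zeta_0,\dots,\zeta_L)$ and
\[
 \bar U=U-4\Pi\sum_{j=0}^LZ_j'=16\,\Pi\Bigl(\sum_{j=1}^L\xi_j-\sum_{j=0}^L\zeta_j\Bigr).
\]
Thus $\bar U$ is the image of $w$ under a linear map of norm $16\sqrt{2L+1}$. Let
$\lambda=16(2L+1)$ and $\sigma_h^2=2h-(\alpha+\lambda)h^2$, and note that
$(\alpha+\lambda)h\le1/8$. Writing $N_t$ for an independent $\mathcal N(0,t\Pi)$
vector, we see that $\delta_\theta P_h$ is the law of
\begin{equation}\label{eq:step}
 (1-\alpha h)\theta+hb+h\bar U+N_{\sigma_h^2}.
\end{equation}
Lemma~\ref{lem:cancel} holds for $\bar U$ with $\lambda/2$ in place of $8L$.

\begin{lem}\label{lem:dens}
Given $\theta$, the density of $w$ is a constant independent of $\theta$ times
$\exp(-8|w|^2+\Psi(\theta,w))$, where, with $\xi_0=\xi_{L+1}=0$,
\[
 \Psi(\theta,w)=\sum_{j=0}^L\bigl[A(\theta+\xi_j+\xi_{j+1}+\zeta_j)-A(\theta+\xi_j)\bigr].
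\]
Moreover,
\begin{align}
 \nabla^2_{(\theta,w)}\Psi&\preceq\operatorname{diag}\bigl(4(L+1)I,\;8I\bigr),\label{eq:hess}\\
 |\nabla_w\Psi(\theta,w)-\nabla_w\Psi(\theta',w)|&\le3\sqrt{2L+1}\,|\theta-\theta'|.\label{eq:lip}
\end{align}
\end{lem}
\begin{proof}
By \eqref{eq:HS}, the $j$th simulated configuration $y_j$ enters the joint density
only through the factor
$q(y_j)\exp((\theta+\xi_j+\xi_{j+1}+\zeta_j)\cdot s(y_j)-A(\theta+\xi_j))$. Summing
over each $y_j$ gives the formula. For \eqref{eq:hess}, discard the concave terms
and use $\nabla^2A\preceq I$ and $|x_1+\dots+x_4|^2\le4\sum_i|x_i|^2$. For
\eqref{eq:lip}, note that each of the $2L+1$ blocks of $\nabla_w\Psi$ is a signed
sum of at most three gradients of $A$.
\end{proof}

\subsection{Bias bound}\label{sec:bias}

\begin{thm}[One-step bias]\label{thm:bias}
For all $L\in\N$ and $0<h\le1/(400L^2)$,
\[
 \tv{\pi P_h-\pi}\le CD\,e^{-c\sqrt L}.
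\]
\end{thm}
\begin{proof}
Proposition~\ref{prop:comp} needs Gaussian noise on both sides, so we do not compare
$\pi P_h$ with $\pi$ directly. We first show that
\begin{equation}\label{eq:neigh}
 \tv{\pi P_h-\pi P_{h'}}\le CD\,e^{-c\sqrt L}
 \qquad\text{if } h'=h+v\le\frac1{400L^2},\quad v=\frac hL .
\end{equation}

\emph{Step 1: conditioning.} Let $\theta\sim\pi$, draw $w$ given $\theta$, and let
$z=\theta+N_v$. Put $\tau=\sigma_h^2-v\in[7h/8,2h]$. Then
$\sigma_{h'}^2-\tau=3v-(\alpha+\lambda)(h+h')v\in(0,3v]$. Define
\begin{align*}
 Y&=(1-\alpha h)\theta+hb+h\bar U+(\theta-z),\\
 Y'&=(1-\alpha h')\theta+h'b+h'\bar U+N_{\sigma_{h'}^2-\tau}.
\end{align*}
As $\theta-z$ is independent of $(\theta,w)$, \eqref{eq:step} gives
$Y+N_\tau\sim\pi P_h$ and $Y'+N_\tau\sim\pi P_{h'}$. It suffices to compare these
variables conditionally on $z$. We write $\E_z$ for the conditional expectation.

Given $z$, the law of $\theta$ is of the form \eqref{eq:V} with parameters
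$\alpha_z=\alpha+1/v$ and $b_z=b+z/v$. In particular it is $v$-log-concave. By
Lemma~\ref{lem:cancel} and integration by parts,
$\E_z[Y-Y']=v\,\E_z[\alpha_z\theta-b_z+\Pi\nabla A(\theta)]=0$. We may therefore
center both variables at the same point and set
\[
 X=(Y-\E_zY)/\sqrt\tau,\qquad X'=(Y'-\E_zY)/\sqrt\tau .
\]

\emph{Step 2: cancellation.} For $a\in\R$, $t>0$ and $u\in G$, the substitution
$\theta\mapsto\theta-tu$ gives
\begin{equation}\label{eq:subst}
 \E_z\,e^{au\cdot\theta+A(\theta)-A(\theta+tu)}
 =e^{-tu\cdot b_z-(at+\alpha_zt^2/2)|u|^2}\;\E_z\,e^{(a+\alpha_zt)u\cdot\theta}.
\end{equation}
In the moment generating functions of $Y+N_\tau$ and $Y'+N_\tau$, replace
$\E[e^{tu\cdot\bar U}|\,\theta]$ by its main term
$e^{\lambda t^2|u|^2/2+A(\theta)-A(\theta+tu)}$. Then apply \eqref{eq:subst} with
$(a,t)=(2-\alpha h,h)$ and $(a,t)=(1-\alpha h',h')$, respectively. In both cases
the result is
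\[
 \exp\Bigl(-\frac{h'}v\,u\cdot z-\frac{h'^2}{2v}|u|^2\Bigr)\;\E_z\,e^{(1+h'/v)u\cdot\theta}.
\]
So $\E_ze^{u\cdot X}$ and $\E_ze^{u\cdot X'}$ differ only through the error in
\eqref{eq:cancel}. Let $|u|\le1/D$ and $\tilde u=u/\sqrt\tau$. By
Lemma~\ref{lem:std}(a) and $|\E_z\bar U|\le R$, each of the two errors is at most
\[
 2Re^{-L}\exp\Bigl(\tfrac12(a^2v+\lambda t^2+3v)|\tilde u|^2+2tR|\tilde u|\Bigr).
\]
Here $|a|\le2$, $v+\lambda t^2\le C\tau$, $t\le\sqrt\tau$ and $R\le D$. Hence
\begin{equation}\label{eq:mgf}
 \bigl|\E_ze^{u\cdot X}-\E_ze^{u\cdot X'}\bigr|\le CDe^{-L},\qquad|u|\le1/D.
\end{equation}

\emph{Step 3: log-concavity.} Given $z$, the negative log-density of $(\theta,w)$
is, up to a constant,
\[
 \tfrac{\alpha_z}2|\theta|^2-b_z\cdot\theta+A(\theta)+8|w|^2-\Psi(\theta,w).
\]
By \eqref{eq:hess} and $8(L+1)v\le1$, its Hessian is at least
$\operatorname{diag}(I/(2v),8I)$. By Lemma~\ref{lem:std}(b), $X$ and $X'$ are
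$\rho^2$-log-concave with
\[
 \rho^2=\frac{8v+32(2L+1)h'^2+3v}\tau\le\frac CL .
\]
Let $K=\lfloor c_1\sqrt L\rfloor$ with a small universal $c_1>0$. If $K<\log D$,
then \eqref{eq:neigh} is trivial. Otherwise $KD\le e^{2K}$, and
Proposition~\ref{prop:comp} with \eqref{eq:mgf} bounds the conditional total
variation distance by $4\sqrt De^{-K}+CDe^{CK^2-L/4}$. For small $c_1$ this is at
most $CDe^{-K}$, which proves \eqref{eq:neigh}.

\emph{Step 4: telescoping.} Apply \eqref{eq:neigh} along the step sizes
$h(1+1/L)^{-i}$, $0\le i\le L^2$. The factor $L^2$ is absorbed by decreasing $c$.
The last step size $t$ satisfies $tL\le2^{-L}$. A step of $P_t$ adds
$t(b-\alpha\theta+U)$ and an independent Gaussian vector with variance in $[t,2t]$.
Removing the first term changes the law by at most $\sqrt t\,\E|b-\alpha\theta+U|$.
Translating $\pi$ by $x$ changes it by at most $|x|\,\E_\pi|\nabla V|$. So by
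\eqref{eq:ibp},
\[
 \tv{\pi P_t-\pi}\le\sqrt t\,\E|b-\alpha\theta+U|+\sqrt{2td}\;\E_\pi|\nabla V|
 \le CD\,2^{-L/2}.\qedhere
\]
\end{proof}

\subsection{Wasserstein ergodicity}\label{sec:erg}

\begin{thm}\label{thm:erg}
Let $V$ be $m$-strongly convex with $m\in(0,1]$, and let $h\le m/(400L^2)$. Then
\begin{equation}\label{eq:contr}
 W(\delta_\theta P_h,\delta_{\theta'}P_h)\le e^{-mh/2}|\theta-\theta'|,\qquad
 \tv{\delta_\theta P_h-\delta_{\theta'}P_h}\le h^{-1/2}|\theta-\theta'|.
\end{equation}
For every initial distribution $p_0$ and every $n\in\N$,
\begin{equation}\label{eq:nstep}
 \tv{p_0P_h^n-\pi}\le h^{-1/2}e^{-mh(n-1)/2}\,W(p_0,\pi)+CnD\,e^{-c\sqrt L}.
\end{equation}
The kernel $P_h$ has a unique stationary distribution $\widetilde\pi$, and
$\tv{\widetilde\pi-\pi}\le CD(mh)^{-1}e^{-c\sqrt L}$.
\end{thm}
\begin{proof}
By \eqref{eq:hess}, the law of $w$ given $\theta$ is $\frac18$-log-concave. By
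\eqref{eq:lip} and Lemma~\ref{lem:std}(c), the variables $\bar U$ at $\theta$ and
$\theta'$ can be coupled at $L^2$-distance at most
$6(2L+1)|\theta-\theta'|\le18L|\theta-\theta'|$. Use the same Gaussian term in
\eqref{eq:step} for both chains. The mean of a step from $\theta$ is
$\theta-h\nabla V(\theta)$, which is $(1-mh)$-Lipschitz. Splitting the difference
of the two new states into its mean and its fluctuation, we bound its second
moment by
\[
 \bigl((1-mh)^2+324L^2h^2\bigr)|\theta-\theta'|^2\le(1-mh)|\theta-\theta'|^2 .
\]
This gives the first bound in \eqref{eq:contr}. The second follows from the same
coupling of $\bar U$, because the independent Gaussian term has variance
$\sigma_h^2\ge h$. Now \eqref{eq:nstep} follows from \eqref{eq:contr},
$\tv{\pi P_h^n-\pi}\le n\tv{\pi P_h-\pi}$ and Theorem~\ref{thm:bias}.

The contraction yields a unique $\widetilde\pi$, and
$W(\widetilde\pi,\pi)\le W(\pi P_h,\pi)/(1-e^{-mh/2})$. By \eqref{eq:ibp},
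$W(\pi P_h,\pi)\le C\sqrt{hD}$. It remains to take $p_0=\widetilde\pi$ and
$n=\lceil\sqrt L/(mh)\rceil$ in \eqref{eq:nstep}.
\end{proof}

We record the case $m=1$ of \eqref{eq:nstep}.

\begin{cor}\label{cor:rgo}
If $\alpha\in[1,2]$, $h=1/(400L^2)$ and $n=\lceil L^{5/2}\rceil$, then
\[
 \tv{\delta_\theta P_h^n-\pi}\le C\bigl(D+W(\delta_\theta,\pi)\bigr)e^{-c\sqrt L}.
\]
These $n$ steps use at most $CL^{7/2}$ simulations.
\end{cor}

\begin{rem}
The bound $\log(N)^2/N$ of \cite{RS18} compares the noisy chain with the
discretized Langevin chain, which is itself biased. Theorem~\ref{thm:erg} compares
it with the posterior, and the error is superpolynomially small in the number of
simulations per step.
\end{rem}

\subsection{Number of simulations}\label{sec:complexity}

We return to general $\beta$ and to $b=\Pi s(y)$. Let $C_{\rm LS}$ be the smallest
constant with
$\KL(\nu|\pi)\le\frac12C_{\rm LS}\int|\nabla\log(\dint\nu/\dint\pi)|^2\dint\nu$ for
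all $\nu$, and put
\[
 \kappa=\max\{1,\beta C_{\rm LS}\}.
\]
We always have $\kappa\le\beta/\alpha$, and $C_{\rm LS}\le1/m$ if $V$ is
$m$-strongly convex. Any upper bound on $\kappa$ may be used in its place.

\begin{thm}[Polylogarithmic complexity]\label{thm:main}
Let Assumption~\ref{ass} hold and let $\eps\in(0,1)$. There is an algorithm which
uses at most
\[
 C\,\kappa\,\log^8(\kappa D/\eps)
\]
simulations and returns a point whose law $p$ satisfies $\tv{p-\pi}\le\eps$. For
each simulation it performs $O(d)$ arithmetic operations and scalar Gaussian draws,
and $O(1)$ applications of $\Pi$.
\end{thm}
\begin{proof}
Rescale to $\beta=1$, so that $\alpha\le1$, and put $\Lambda=\log(\kappa D/\eps)$.
A round of the proximal sampler draws $z=\theta+N_1$ and then a new $\theta$ from
$\pi_z\propto e^{-|\theta-z|^2/2}\pi$. By \cite[Theorem~3]{CCSW22}, the law $p_k$
after $k$ rounds satisfies
\[
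 \KL(p_k|\pi)\le(1+1/\kappa)^{-2k}\KL(p_0|\pi).
\]
For $p_0=\mathcal N(0,\Pi)$ we have
$\KL(p_0|\pi)\le\frac\kappa2\E_{p_0}|\nabla V(\theta)-\theta|^2\le C\kappa D$.
Hence $\tv{p_k-\pi}\le\eps/2$ for $k=\lceil C\kappa\Lambda\rceil$.

The law $\pi_z$ is of the form \eqref{eq:V} with parameters $\alpha+1\in[1,2]$ and
$b+z$. Our algorithm replaces each draw from $\pi_z$ by the chain of
Corollary~\ref{cor:rgo}, started at zero. By \eqref{eq:ibp} and
Lemma~\ref{lem:std}(a), $W(\delta_0,\pi_z)\le|z|+2R+\sqrt d$. Along the exact
proximal sampler this gives $\E|z|\le CkD$ in each of the first $k$ rounds. Couple
the two samplers until they first differ. The distance between their outputs is
then at most $Ck^2De^{-c\sqrt L}$, which is at most $\eps/2$ for
$L=\lceil C\Lambda^2\rceil$. The number of simulations is at most
$CkL^{7/2}\le C\kappa\Lambda^8$.
\end{proof}

\begin{rem}\label{rem:scope}
If each simulation has total variation error at most $\delta$, the final error
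grows by at most $\delta$ times the number of simulations. So perfect simulation is
not required. On the other hand, the method needs \eqref{eq:sphere}, and when
$G\ne\R^d$ it simulates at parameters outside $G$. For a Markov random field this
means that every clique potential receives its own random perturbation. We make no
claim for general exponential families, and we have not optimized the exponent $8$.
\end{rem}

If a model has a phase transition somewhere in its parameter space, the constant
$\beta$ in Assumption~\ref{ass} may grow with $d$. The next theorem only needs
bounds on a cube that carries the posterior. Let $Q(t)=[-t,t]^d$. We call $G$ a
\emph{block subspace} if it consists of the vectors that are constant on the blocks
of some partition of $\{1,\dots,d\}$. In this case $|\Pi x|_\infty\le|x|_\infty$.
The space $\R^d$ is a block subspace.

\begin{thm}[Local version]\label{thm:local}
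Let $s$ take values in $\{-1,1\}^d$ and let $G$ be a block subspace. Let
$0<r\le a\le1$, $0<m\le1\le\beta$ and $\alpha\le\beta$. In place of
Assumption~\ref{ass}, suppose that $\nabla^2A\preceq\beta I$ on $Q(a+3r)$ and that
$V$ is $m$-strongly convex on $G\cap Q(a+3r)$. For $\eps\in(0,1)$ there is an
algorithm which uses at most
\[
 \frac{C\beta}{mr^2}\,\log^{10}\Bigl(\frac{3\beta d}{mr\eps}\Bigr)
\]
simulations and whose output law $p$ satisfies
$\tv{p-\pi}\le\eps+2\pi(G\setminus Q(a))$. With probability at least $1-\eps$, all
simulations are made at parameters in $Q(a+3r)$.
\end{thm}
\begin{proof}
Let $\Lambda$ be the logarithm in the statement. Put $L=\lceil C_1\Lambda^2\rceil$,
with $C_1\ge1$ chosen at the end, and $v=r^2/(36L\beta)$. Call a quantity
\emph{negligible} if it is at most $Ce^{-cL}$. Since $d\le e^{\sqrt L}$, this
property is preserved by square roots and by factors polynomial in $d$ and $L$.
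Let $\pi_z\propto e^{-|\theta-z|^2/(2v)}\pi$.

\emph{Step 1: the outer chain.} Consider the Gibbs sampler which draws $z$ from
$\mathcal N(\theta,v\Pi)$ conditioned on $Q(a+r)$, and then $\theta$ from $\pi_z$
conditioned on $Q(a+2r)$. The first draw consists of one truncated Gaussian per
block. The stationary law of $\theta$ is proportional to $\chi\pi$, where
\[
 \chi(\theta)=\mathbf 1_{Q(a+2r)}(\theta)\,\mathbb P\bigl(\theta+N_v\in Q(a+r)\bigr).
\]
On $Q(a)$ the function $1-\chi$ is negligible. So this law is within
$2\pi(G\setminus Q(a))$ of $\pi$, up to a negligible term. By
Lemma~\ref{lem:std}(c), the first draw does not increase $W$. The second contracts
$W$ by $1/(1+mv)$ and is $v^{-1/2}$-Lipschitz in $z$ in total variation. After
$k=\lceil\sqrt L/(mv)\rceil$ rounds from $\theta=0$, the total variation distance
to stationarity is therefore at most $C\sqrt{d/v}\,e^{-\sqrt L/2}$.

Our algorithm replaces the second draw by the chain of Corollary~\ref{cor:rgo} for
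the target $\pi_z$. This chain is started at $z$ and rescaled with $1/v$ in the
role of $\beta$. Fix $z\in G\cap Q(a+r)$ for the rest of the proof.

\emph{Step 2: confinement.} Whenever $|x|_\infty\le1$ we have
$|b-\alpha z-\Pi x|_\infty\le4\beta$. By integration by parts, the mean of $\pi_z$
is thus within $4\beta v\le r/2$ of $z$ in the maximum norm. As $\pi_z$ is
$v$-log-concave, its mass outside $Q(a+2r)$ is negligible. In the original units
the inner chain is
\[
 \theta_{i+1}-z=(1-h-h\alpha v)(\theta_i-z)+hv\,(b-\alpha z-\Pi S_L)+\eta_i ,
\]
where the $\eta_i$ are independent centered Gaussian vectors with covariance at most
$2hv\Pi$. So $\theta_i-z$ is the sum of a vector of maximum norm at most $4\beta v$
and a centered Gaussian vector with covariance at most $2v\Pi$. The probability
that the chain leaves $Q(a+2r)$ within its $n$ steps is negligible.

\emph{Step 3: truncation.} Pass to the rescaled units. Let $\mathcal B$ be the image
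of $G\cap Q(a+2r)$, let $\bar r=r/\sqrt v\ge6\sqrt L$, and let
$\mathcal W=\{|w|_\infty\le\bar r/4\}$. Each block of $w$ has the form $S/16+Z/4$
with $|S|_\infty\le1$. Hence $w\notin\mathcal W$ has negligible probability, for
every $\theta$ and every law of $S_0$. If $w\in\mathcal W$ and $\theta$ is within
distance one of $\mathcal B$, all arguments of $A$ in $\Psi$ lie in the image of
$Q(a+3r)$. There $\nabla^2A\preceq v\beta I\preceq I/(36L)$. In
Sections~\ref{sec:alg}--\ref{sec:erg} the upper bound on $\nabla^2A$ was used for
three purposes, which we treat in turn.

(i) \emph{The mixing bound \eqref{eq:mix}.} Condition every transition of $(\xi_j)$
on $|\xi_j|_\infty\le\bar r/4$. This is a negligible change. For $\theta$ within
distance one of $\mathcal B$, the proof of \eqref{eq:mix} applies to the conditioned
chain. So for $\theta\in\mathcal B$ and $|u|\le1$, inequality \eqref{eq:cancel}
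holds with a negligible quantity in place of $2Re^{-L}$. For all other $\theta$ it
holds with $2$ in that place.

(ii) \emph{Log-concavity in the proof of Theorem~\ref{thm:bias}.} Run that proof for
the target $\pi_z$, and call its conditioning variable $z'$. By Markov's
inequality, outside a set of $z'$ of negligible probability, the event
$\{(\theta,w)\in\mathcal B\times\mathcal W\}$ fails with negligible conditional
probability. Fix such a $z'$. By (i) and the Cauchy--Schwarz inequality, the left
side of \eqref{eq:mgf} is negligible. Convexity of $A$ and $|S_L|=R$ alone give
$\E_{z'}|X|^2\le CD$ and $\E_{z'}e^{2u\cdot X}\le C$ for $|u|\le1/D$, and the same
for $X'$. Conditioning on the event therefore changes the laws, the means and these
moment generating functions negligibly. Since $\mathcal B\times\mathcal W$ is convex
and \eqref{eq:hess} holds on it, the conditioned variables are $(C/L)$-log-concave.
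Proposition~\ref{prop:comp} applies to them with a negligible $\gamma$. After
decreasing $c_1$, the rest of the proof is unchanged and gives
$\tv{\pi_zP_h-\pi_z}\le CDe^{-c\sqrt L}$.

(iii) \emph{Contraction.} Define $\widehat P_h$ by \eqref{eq:step}, but draw $w$
from its law at the point of $\mathcal B$ nearest to $\theta$, conditioned on
$\mathcal W$. On $\mathcal B$ this kernel differs negligibly from $P_h$. On
$\mathcal B\times\mathcal W$ the bound \eqref{eq:lip} improves by the factor
$1/(36L)$. So the variables $\bar U$ at $\theta$ and $\theta'$ can now be coupled at
$L^2$-distance $|\theta-\theta'|/2$. The rescaled value of $\alpha$ for $\pi_z$
lies in $[1,2]$. Hence $\widehat P_h$ satisfies \eqref{eq:contr} with $m=1$.

\emph{Step 4: conclusion.} By Step~2, (ii) and (iii), the proof of \eqref{eq:nstep}
and Corollary~\ref{cor:rgo} applies to $\widehat P_h$. By Step~2 again, the chains
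with kernels $P_h$ and $\widehat P_h$ started at $z$ differ negligibly over $n$
steps. The rescaled distance $W(\delta_z,\pi_z)$ is at most $e^{C\Lambda}$. Each
round thus has error at most $Ce^{C\Lambda-c\sqrt L}$, uniformly in $z$. Since
$k\le CL^{3/2}\beta/(mr^2)$, all errors and exceptional probabilities sum to at
most $\eps$ once $C_1$ is large. The number of simulations is at most
$CkL^{7/2}\le CL^5\beta/(mr^2)$.
\end{proof}

\section{Applications}\label{sec:appl}

We give one application of each complexity bound. In both, the simulations can be
carried out efficiently, so that the bounds translate into running times.

\subsection{Ising models with unknown couplings}

Consider a graph with $p$ vertices and maximum degree $\Delta\ge1$. The data are $M$
independent configurations $x\in\{-1,1\}^p$ from the distribution proportional to
\[
 \exp\Bigl(\sum_i\theta_ix_i+\sum_{i\sim j}\theta_{ij}x_ix_j\Bigr).
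\]
All fields and couplings are unknown and have independent $\mathcal N(0,\sigma^2)$
priors with $\sigma^2\ge1/M$. We count an arithmetic operation, an exponential and
a draw from a scalar uniform or (truncated) Gaussian law as one operation each.

\begin{cor}
Let $0<a<1/\Delta$ and $\eps\in(0,1)$. Suppose that the posterior gives mass at
least $1-\eps/8$ to $\{|\theta|_\infty\le a\}$. Then it can be sampled with total
variation error at most $\eps$ in
\[
 C_{\Delta,a}\;Mp\,\log^{11}(3Mp/\eps)
\]
operations, where $C_{\Delta,a}$ depends only on $\Delta$ and $a$.
\end{cor}
\begin{proof}
In this proof constants may depend on $\Delta$ and $a$. Let $s$ list all $x_i$ and
$x_ix_j$ of all observations, and let each block consist of the $M$ copies of one
feature. Then $d\le(1+\Delta)Mp$ and $\alpha=1/(M\sigma^2)\le1$. Choose $r\le a$
with $\delta:=1-\Delta(a+3r)>0$. The observations are independent at every
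parameter in $\R^d$, so it is enough to bound the Fisher information of one of them.

On $Q(a+3r)$ the Dobrushin condition holds. The Glauber dynamics contracts the
Hamming distance by $1-\delta/p$ and has spectral gap at least $\delta/p$, see
\cite[Chapters~13 and~14]{LP17}. The function $f=u\cdot s$ is affine in $x_i$ with
slope $f_i=u_i+\sum_{j\sim i}u_{ij}x_j$. Therefore
\[
 \Var f\le\delta^{-1}\sum_i\E f_i^2\le2\delta^{-1}(\Delta+1)|u|^2 .
\]
For the lower bound, let $J$ be an independent set of vertices. Given the spins
outside $J$, those in $J$ are independent with variances at least $c$. Hence
$\Var f\ge c\sum_{i\in J}\E f_i^2$. Every configuration of the neighbors of $i$ has
probability at least $c$, so $\E f_i^2\ge c(u_i^2+\sum_{j\sim i}u_{ij}^2)$. Covering
the graph by $\Delta+1$ independent sets gives $\Var f\ge c|u|^2$.

Theorem~\ref{thm:local} now applies with constant $\beta,m,r$ and accuracy $\eps/8$.
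By Remark~\ref{rem:scope}, it suffices to implement each simulation by
$CMp\log(3Mp/\eps)$ Glauber updates.
\end{proof}

Up to logarithmic factors, sampling the posterior thus takes no longer than reading
the data.

\subsection{Random forests and matroid bases}

Let $\mathcal Y$ be the set of bases of a matroid of rank $k$ on $d$ elements, let
$s(y)\in\{0,1\}^d$ be the indicator vector of $y$, and let $q=1$ and $G=\R^d$. An
example is a random forest with $k$ edges in a given graph, with an unknown weight
on each edge. Here no restriction on the parameter or the data is needed.

\begin{cor}
For every observed basis and every prior $\mathcal N(0,\sigma^2I)$, the posterior
can be sampled with total variation error $\eps\in(0,1)$ from at most
$C(1+\sigma^2)\log^8\bigl(4(1+\sigma^2)d/\eps\bigr)$ simulations.
\end{cor}
\begin{proof}
Condition \eqref{eq:sphere} holds with $R^2=k$. The polynomial
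$g(x)=\sum_y\prod_{i\in y}x_i$ is log-concave on the positive orthant by
\cite{AOV21}. With $x_i=e^{\theta_i}$ this gives
\[
 \nabla^2A(\theta)=\operatorname{diag}(x)\,\nabla^2\log g(x)\,\operatorname{diag}(x)
 +\operatorname{diag}(\nabla A(\theta))\preceq I .
\]
Apply Theorem~\ref{thm:main} with $\beta=\max\{1,\sigma^{-2}\}$ and
$\kappa\le\max\{1,\sigma^2\}$.
\end{proof}

The simulations can be produced by the basis exchange walk, which mixes in
polynomial time by \cite{ALOV19}.

\begin{thebibliography}{99}\small

\bibitem{AKW12} S. Ahn, A. Korattikara and M. Welling (2012). Bayesian posterior
sampling via stochastic gradient Fisher scoring. \emph{Proc. ICML}.

\bibitem{AFEB16} P. Alquier, N. Friel, R. Everitt and A. Boland (2016). Noisy Monte
Carlo: convergence of Markov chains with approximate transition kernels.
\emph{Stat. Comput.} 26.

\bibitem{ALOV19} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant (2019).
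Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases
of a matroid. \emph{Proc. STOC}.

\bibitem{AOV21} N. Anari, S. Oveis Gharan and C. Vinzant (2021). Log-concave
polynomials, I: entropy and a deterministic approximation algorithm for counting
bases of matroids. \emph{Duke Math. J.} 170.

\bibitem{BGL14} D. Bakry, I. Gentil and M. Ledoux (2014). \emph{Analysis and
Geometry of Markov Diffusion Operators}. Springer.

\bibitem{BB19} R. Bauerschmidt and T. Bodineau (2019). A very simple proof of the
LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276.

\bibitem{BL76} H. J. Brascamp and E. H. Lieb (1976). On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

\bibitem{CCDR26} F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026).
High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.

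\bibitem{CCSW22} Y. Chen, S. Chewi, A. Salim and A. Wibisono (2022). Improved
analysis for a proximal algorithm for sampling. \emph{Proc. COLT}.

\bibitem{El13} R. Eldan (2013). Thin shell implies spectral gap up to polylog via a
stochastic localization scheme. \emph{Geom. Funct. Anal.} 23.

\bibitem{LST21} Y. T. Lee, R. Shen and K. Tian (2021). Structured logconcave
sampling with a restricted Gaussian oracle. \emph{Proc. COLT}.

\bibitem{LP17} D. A. Levin and Y. Peres (2017). \emph{Markov Chains and Mixing
Times}, 2nd ed. American Mathematical Society.

\bibitem{MS10} J. Martens and I. Sutskever (2010). Parallelizable sampling of Markov
random fields. \emph{Proc. AISTATS}.

\bibitem{MW18} C. Matthews and J. Weare (2018). Langevin Markov chain Monte Carlo
with stochastic gradients. arXiv:1805.08863.

\bibitem{MPRB06} J. M{\o}ller, A. N. Pettitt, R. Reeves and K. K. Berthelsen (2006).
An efficient Markov chain Monte Carlo method for distributions with intractable
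normalising constants. \emph{Biometrika} 93.

\bibitem{MG04} I. Murray and Z. Ghahramani (2004). Bayesian learning in undirected
graphical models: approximate MCMC algorithms. \emph{Proc. UAI}.

\bibitem{MGM06} I. Murray, Z. Ghahramani and D. J. C. MacKay (2006). MCMC for
doubly-intractable distributions. \emph{Proc. UAI}.

\bibitem{OAI26} OpenAI (2026). Subpolynomial query complexity for well-conditioned
log-concave sampling. Preprint, github.com/openai/math.

\bibitem{RGG97} G. O. Roberts, A. Gelman and W. R. Gilks (1997). Weak convergence
and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.} 7.

\bibitem{RS18} D. Rudolf and N. Schweizer (2018). Perturbation theory for Markov
chains via Wasserstein distance. \emph{Bernoulli} 24. arXiv:1503.04123.

\bibitem{SW22} T. Schramm and A. S. Wein (2022). Computational barriers to
estimation from low-degree polynomials. \emph{Ann. Statist.} 50.

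\bibitem{SBF19} J. Stoehr, A. Benson and N. Friel (2019). Noisy Hamiltonian Monte
Carlo for doubly intractable distributions. \emph{J. Comput. Graph. Statist.} 28.

\bibitem{Wa22} G. Wang (2022). On the theoretical properties of the exchange
algorithm. \emph{Bernoulli} 28.

\bibitem{WY20} Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via
denoised method of moments. \emph{Ann. Statist.} 48.

\end{thebibliography}
\end{document}
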